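\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ord}{\operatorname{ord}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{How Many Colors Does a Difference Graph Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A set of frequencies $\JJ\subseteq\Z_N$ defines a difference graph, in which two sampling points are adjacent when their rows of the Fourier matrix, restricted to $\JJ$, are orthogonal. Its clique and Lov\'asz numbers are at most $|\JJ|$. We study its chromatic number. The worst case over all $N$ and all $|\JJ|\le d$ eventually exceeds $\exp((\log d)^\beta)$ for every fixed $\beta$, and it is at most $\exp(O(\sqrt d\log^4 d))$. If $N$ has at most $k\ge2$ distinct prime factors, then $|\JJ|^{k^2/2}$ colors suffice, and the exponent must grow at least like a power of $k$. The lower bounds rest on a non-Shannon information inequality. We give two applications to polynomials with many cyclotomic divisors.
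\end{abstract}

\begin{IEEEkeywords}
Discrete Fourier transforms, Circulant graphs, Chromatic number, Cyclotomic polynomials, Information inequalities
\end{IEEEkeywords}

\section{Introduction}

Keep $d$ columns of a Fourier matrix, and color the rows so that orthogonal rows receive different colors. We ask:
\begin{itemize}
\item How fast can the number of colors needed grow with $d$, if the size of the matrix is unrestricted?
\end{itemize}
Take, for instance, columns $0,1,6,7$ of the $12\times12$ matrix. Two rows are orthogonal when their indices differ by $6$ or by an odd number, so the residue modulo $4$ is a coloring with $d=4$ colors. Such examples are misleading. No polynomial in $d$, and no quasi-polynomial, is enough in general.

\subsection{Difference Graphs and Their Colorings}

Let $\omega_N=e^{2\pi i/N}$. A nonempty set $\JJ\subseteq\Z_N$ has the idempotent
\[
h(m)=\frac1N\sum_{j\in\JJ}\omega_N^{mj}.
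\]
Siripuram, Wu and Osgood \cite{SWO} define the \emph{difference graph} $\G(h)$ on $\Z_N$ by joining $x$ and $y$ when $h(x-y)=0$. Its cliques of size $|\JJ|$ are the orthogonal sampling sets for signals with frequencies in $\JJ$. Write $\mu$, $\alpha$ and $\chi$ for the clique, independence and chromatic numbers, so that $\chi\ge N/\alpha$.

It is shown in \cite{SWO} that $\mu(\G(h))\le\vartheta(\G(h)^c)\le|\JJ|$, where $\vartheta$ is the Lov\'asz number. It is also shown there that $\G(h)$ is perfect when $N$ is a prime power, which gives $\chi(\G(h))\le|\JJ|$ in that case. Whether this last bound always holds is left open. We consider the order of growth of
\[
\chi_{\max}(d)=\sup\{\chi(\G(h)) : N\ge1,\ \JJ\subseteq\Z_N,\ 1\le|\JJ|\le d\}.
\]

\begin{theorem}\label{thm:main}
(a) For every $\beta\ge1$ and all $d\ge d_0(\beta)$, there is a set $\JJ\subseteq\Z_N$ with $|\JJ|\le d$ and
\[
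\chi(\G(h))\ \ge\ \frac{N}{\alpha(\G(h))}\ \ge\ \exp\big((\log d)^\beta\big).
\]
One can take $N$ odd and square-free, and $|\JJ|$ a power of $2$.

(b) There is a constant $C_0$ with $\chi_{\max}(d)\le\exp(C_0\sqrt d\log^4d)$ for all $d\ge2$.
\end{theorem}

The growth in (a) requires many prime factors. Let $\kappa(k)$ be the least exponent such that $\chi(\G(h))\le|\JJ|^{\kappa(k)}$ whenever $N$ has at most $k$ distinct prime factors.

\begin{theorem}\label{thm:primes}
We have $\kappa(k)\le k^2/2$ for all $k\ge2$. There is a constant $c>0$ such that $\kappa(k)\ge k^c$ for all large $k$.
\end{theorem}

The upper bounds are proved in Sections \ref{sec:few} and \ref{sec:all}. Section \ref{sec:info} turns families of random variables into idempotents, and Section \ref{sec:gap} constructs the families we need. Section \ref{sec:large} deduces the lower bounds.

\subsection{Related work on vanishing sums and index coding}

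Fix $j_0\in\JJ$ and color $x$ by the quadrants of the numbers $\omega_N^{(j-j_0)x}$, $j\in\JJ$. This gives $\chi_{\max}(d)\le4^{d-1}$. Outside cyclic groups, exponential growth does occur. The standard basis of $\Z_2^d$ has the Hadamard graph as its difference graph, and for $4\mid d$ this needs exponentially many colors by Frankl and R\"odl \cite{FR}. For cyclic groups we know of no earlier subexponential upper bound or superpolynomial lower bound.

The closest work concerns the cyclotomic divisors $\Phi_s$ of the mask polynomial $\sum_{j\in\JJ}x^j$. Lam and Leung \cite{LL} bound $|\JJ|$ from below when one divisor is prescribed. Kiss, \L aba, Marshall and Somlai \cite{KLMS} treat several divisors and show that the natural ``fibered'' lower bound can fail. Corollary \ref{cor:fib} shows that it fails by at most a power when the number of primes is fixed. The Favard length estimates of \cite{BLV,LM} use sets of density greater than $1/|\JJ|$ whose differences avoid certain cyclotomic zeros. Corollary \ref{cor:slv} shows that such sets need not exist.

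Our lower bounds use three results from information theory. The first is the inequality of Makarychev, Makarychev, Romashchenko and Vereshchagin \cite{MMRV}. The second is Kaced's discovery \cite{Kaced} that its dual is false for entropies; Csirmaz \cite{Csirmaz} applied this to secret sharing. The third is the product construction for index coding of Blasiak, Kleinberg and Lubetzky \cite{BKL}. Zeros of an idempotent call for \emph{exact} independence, so approximate realizations of Kaced's example do not suffice. Most of Section \ref{sec:gap} deals with this difficulty.

\section{Colorings when $N$ has Few Prime Factors}\label{sec:few}

In this section $\JJ$ is a finite nonempty set of nonnegative integers, and $j$ is uniformly distributed on it. For a prime power $p^a$, $a\ge1$, put
\[
\eta(p^a)=\frac{H(j\bmod p^a\mid j\bmod p^{a-1})}{\log p}.
\]
The chain rule gives $\sum_a\eta(p^a)\log p\le\log|\JJ|$ for each $p$.

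\begin{lemma}\label{lem:entropy}
If $\Phi_s$ divides the mask polynomial of $\JJ$, then $\sum_{p^a\|s}\eta(p^a)\ge1$.
\end{lemma}

\begin{IEEEproof}
For each $p^a\|s$ we define $f_p:\Z_{p^a}\to\{-1,0,1\}$. Within each class modulo $p^{a-1}$, order the $p$ residues by decreasing probability. Put $f_p=1$ on the first $\lfloor p/2\rfloor$ of them, $f_p=-1$ on the last $\lfloor p/2\rfloor$, and $f_p=0$ on the middle one if $p$ is odd.

Since $f_p$ sums to zero on each class, it is a combination of characters of order $p^a$. Hence $\prod_pf_p(j)$ is a combination of the functions $\zeta^j$ with $\zeta$ a primitive $s$th root of unity, and its expectation is $0$. For $x,y\in[-1,1]$ we have $1-xy\le(1-x)+(1-y)$. Therefore
\[
1=\E\Big(1-\prod_pf_p\Big)\le\sum_p\E(1-f_p).
\]

It remains to show that $\E(1-f_p)\le\eta(p^a)$. Condition on a class modulo $p^{a-1}$. A decreasing distribution on $p$ points is a mixture of uniform distributions on initial segments. By concavity of entropy, we need only consider the uniform distribution on the first $m$ points. For it, $\E(1-f_p)=\max(0,2-p/m)$, so we need
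\[
\log(p/m)\le(p/m-1)\log p\qquad(1\le m\le p).
\]
For $p=2$ this is an equality. For $p\ge3$ it follows from $\log x\le x-1$ and $\log p>1$.
\end{IEEEproof}

Say that a set $T$ of prime powers \emph{covers} a set $S$ of integers if every $s\in S$ has $p^a\|s$ for some $p^a\in T$.

\begin{proposition}\label{prop:cover}
Let $S$ be a finite set such that $\Phi_s$ divides the mask polynomial of $\JJ$ for all $s\in S$. If $\operatorname{lcm}(S)$ has at most $k\ge2$ distinct prime factors, then some set $T$ of prime power divisors of $\operatorname{lcm}(S)$ covers $S$ and satisfies
\[
\prod_{p^a\in T}p\le|\JJ|^{k^2/2}.
\]
\end{proposition}

\begin{IEEEproof}
We round as in Lov\'asz's theorem on covers of $k$-partite hypergraphs; see \cite{AHK}. There are $k$ random variables, each uniform on $[0,2/k]$, whose sum is always $1$. To get them, take $U$ uniform on $[0,1]$, use pairs $(U,1-U)$ and at most one triple $(U,\{U+\frac12\},1-\{2U\})$, and scale by $2/k$. Here braces denote fractional parts.

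Give each prime its own variable $t_p$ from this list, and let
\[
T=\{p^a\mid\operatorname{lcm}(S):\eta(p^a)\ge t_p\}.
\]
If some $s\in S$ were not covered, we would have $\sum_{p^a\|s}\eta(p^a)<\sum_pt_p\le1$, contrary to Lemma \ref{lem:entropy}. Finally,
\[
\E\sum_{p^a\in T}\log p\le\frac k2\sum_{p,a}\eta(p^a)\log p\le\frac{k^2}2\log|\JJ|.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{thm:primes}]
Apply the proposition to the set $S$ of orders of the zeros of $h$. For each $p^a\in T$, with $p^e\|N$, record the coefficient of $p^{e-a}$ in the base $p$ expansion of $x\bmod p^e$. If $x$ and $y$ are adjacent, then some $p^a\in T$ exactly divides the order of $x-y$. Then $p^{e-a}\|x-y$, so the recorded digits differ. This coloring uses $\prod_{p^a\in T}p$ colors.
\end{IEEEproof}

In \cite{KLMS}, $\mathsf{MIN}(S)$ is the least size of a nonempty set whose mask polynomial is divisible by $\Phi_s$ for all $s\in S$. The least size of a fibered such set is $\mathsf{FIB}(S)$. By \cite[Proposition 3.2]{KLMS}, $\mathsf{FIB}(S)$ is the minimum of $\prod_{p^a\in T}p$ over covers $T$ of $S$. We obtain the following.

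\begin{corollary}\label{cor:fib}
Let $S$ be a finite nonempty set of integers greater than $1$. If $\operatorname{lcm}(S)$ has at most $k\ge2$ distinct prime factors, then
\[
\mathsf{FIB}(S)^{2/k^2}\le\mathsf{MIN}(S)\le\mathsf{FIB}(S).
\]
\end{corollary}

\section{Colorings for Arbitrary $N$}\label{sec:all}

We now show that a sample of about $\sqrt d$ frequencies detects every zero of $h$. Let $d=|\JJ|\ge2$, $Q=8d^2$ and $L=\lceil\log_2Q\rceil$. Write $\ord$ for additive order in $\Z_N$. Let $\pi_0$ be the identity map of $\Z_N$. For $i\ge1$, let $\pi_i$ be the projection onto the sum of the Sylow $p$-subgroups with $p\le2^i$.

\begin{lemma}\label{lem:sample}
There is a set $Y\subseteq\JJ$ of size $O(\sqrt d\log^2d)$ such that, whenever $h(z)=0$, there are $j,j'\in Y$ and $0\le i\le L$ with
\[
1<\ord\big((j-j')\pi_iz\big)\le Q^2.
\]
\end{lemma}

\begin{IEEEproof}
Fix $Y_0\subseteq\JJ$ of size $\lceil\sqrt d\rceil$. For $z\in\Z_N$ and $1\le i\le L$, put
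\[
W_i(z)=\{j\in\JJ:1<\ord((j-j_0)\pi_iz)\le Q\text{ for some }j_0\in Y_0\}.
\]

\emph{Step 1: if $h(z)=0$ and no pair from $Y_0$ satisfies the conclusion with $i=0$, then $|W_i(z)|\ge2^i\sqrt d/(4L)$ for some $i$.}

For $j_0\in Y_0$, let $c(j_0)$ be the number of $j\in\JJ$ with $jz=j_0z$. Let $U(j_0)$ be the set of $j\in\JJ$ with $1<\ord((j-j_0)z)\le Q$. Average the identity $\sum_j\omega_N^{(j-j_0)z}=0$ over the Galois group. A primitive $m$th root of unity has an average of absolute value at most $1/\varphi(m)$, where $\varphi$ is Euler's function. Since $\varphi(m)\ge\sqrt{m/2}$, the terms of order greater than $Q$ contribute at most $1/2$ in total. Hence
\begin{equation}\label{eq:trace}
\sum_{j\in U(j_0)}\frac1{\varphi(\ord((j-j_0)z))}\ \ge\ c(j_0)-\frac12\ \ge\ \frac{c(j_0)}2.
\end{equation}

Choose one $j_0\in Y_0$ for each value taken by $j_0z$. The corresponding sets $U(j_0)$ are disjoint, since a common element would give $1<\ord((j_0-j_0')z)\le Q^2$. Adding \eqref{eq:trace} over these $j_0$ gives a sum that is at least $\sqrt d/2$.

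Group the terms of this sum by the interval $(2^{i-1},2^i]$ that contains the largest prime factor of the order. Some group has total at least $\sqrt d/(2L)$, and each of its terms is at most $2^{1-i}$. So it has at least $2^i\sqrt d/(4L)$ terms. For these terms $(j-j_0)z=(j-j_0)\pi_iz$, so $j\in W_i(z)$.

\emph{Step 2: as $z$ ranges over $\Z_N$, there are at most $F^{2^i}$ different sets $W_i(z)$, where $F=d^2(L+1)+1$.}

Let $v_p$ be the $p$-adic valuation. The set $W_i(z)$ is determined by the numbers
\[
\min\{v_p(\ord((j-j_0)z)),\,L+1\},\qquad p\le2^i,\ j\in\JJ,\ j_0\in Y_0.
\]
For fixed $p$ there are at most $d^2$ such numbers. Each is a nondecreasing function of $v_p(\ord z)$ with values in $\{0,\dots,L+1\}$. So the array belonging to $p$ takes at most $F$ values.

\emph{Step 3: sampling.} Draw $\lceil4L\sqrt d\,(1+\log F)\rceil$ independent uniform elements of $\JJ$. They miss a given set of size at least $2^i\sqrt d/(4L)$ with probability at most $(eF)^{-2^i}$. By Step 2, the probability of missing some $W_i(z)$ of that size is at most $\sum_{i\ge1}e^{-2^i}<1$. Let $Y$ be the union of $Y_0$ and a sample that misses none.
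\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(b)]
Cut $\mathbb R/\Z$ into $2Q^2$ equal half-open arcs. Color $x$ by the arcs containing $j\pi_i(x)/N$, for $j\in Y$ and $0\le i\le L$. Suppose that $x$ and $y$ have the same color, and put $z=x-y$. Then each $(j-j')\pi_i(z)/N$ is at distance less than $Q^{-2}$ from $0$. An element of $\mathbb R/\Z$ with order in $(1,Q^2]$ is at distance at least $Q^{-2}$ from $0$. So $h(z)\ne0$ by Lemma \ref{lem:sample}. The number of colors is at most $(2Q^2)^{|Y|(L+1)}=\exp(O(\sqrt d\log^4d))$.
\end{IEEEproof}

\section{Independent Sets and Information Inequalities}\label{sec:info}

\subsection{Admissible functions}

For a set function $g$, write $g(S\mid F)=g(S\cup F)-g(F)$ and
\[
g(S;S'\mid F)=g(S\mid F)-g(S\mid S'\cup F).
\]
For a function $u$ on the subsets of five labels $\{A,B,C,D,E\}$, put
\begin{align*}
\Lambda(u)={}&u(A;B\mid DE)+u(A;B\mid CE)+u(C;D\mid ABE)\\
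&+u(A;B\mid CD)+u(A;E\mid CD)+u(B;E\mid CD)-u(A;B\mid CDE).
\end{align*}
This is a linear form in $u$, and the absolute values of its coefficients sum to at most $28$.

Call a function $g$ on the subsets of a finite set $V$ \emph{admissible} if it is nondecreasing and submodular, $g(\emptyset)=0$, and the following holds. For all $R,S_A,\dots,S_E\subseteq V$, not necessarily disjoint,
\begin{equation}\label{eq:adm}
\Lambda(u)\ge0,\qquad\text{where }u(\Ss)=g\Big(R\cup\bigcup_{v\in\Ss}S_v\Big).
\end{equation}
The admissible functions form a closed convex cone. If $g$ is admissible, and $R$ and $S_i$ ($i\in V'$) are subsets of $V$, then $U\mapsto g(\bigcup_{i\in U}S_i\mid R)$ is admissible on $V'$. We use both facts freely.

We say that $S$ \emph{spans} $i$ if $g(i\mid S)=0$. By submodularity, adjoining spanned elements to $S$ changes neither $g(S)$ nor what $S$ spans.

\begin{lemma}\label{lem:adm}
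Let $x$ be any random vector in $\Z_P^V$, $P\ge2$, and take entropies in base $P$. Then $g(S)=|S|-H(x_S\mid x_{V\setminus S})$ is admissible.
\end{lemma}

\begin{IEEEproof}
We have $g(S)=|S|-H(x)+H(x_{V\setminus S})$, which is submodular. For $i\notin F$,
\begin{equation}\label{eq:increment}
g(i\mid F)=1-H(x_i\mid x_{V\setminus(F\cup\{i\})})\ge0.
\end{equation}
For \eqref{eq:adm} we use the inequality of \cite{MMRV}, which holds for any five finite random variables:
\begin{align*}
I(A;B)\le{}&I(A;B\mid C)+I(A;B\mid D)+I(C;D)\\
&+I(A;B\mid E)+I(A;E\mid B)+I(B;E\mid A).
\end{align*}
Split each $x_i$ into six shares $x_{i,0},x_{i,A},\dots,x_{i,E}\in\Z_P$. Given $x$, these are chosen independently for each $i$, and uniformly subject to having sum $x_i$. Put $Y_v=(x_{i,v})_{i\in S_v}$. Let $Y_0$ consist of all other shares except the $x_{i,0}$ with $i\in R$.

Any five shares of $x_i$ are uniform and independent of $x$. Hence, with $U=R\cup\bigcup_{v\in\Ss}S_v$,
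\[
H\big(Y_0,(Y_v)_{v\notin\Ss}\big)=H(x_{V\setminus U})+|U|+5|V|-|R|-\sum_{v\in\Ss}|S_v|.
\]
The right side differs from $u(\Ss)$ by a constant and an additive function of $\Ss$. So $u(v;v'\mid\Ss)$ is the mutual information of $Y_v$ and $Y_{v'}$, given $Y_0$ and the variables whose labels lie outside $\Ss\cup\{v,v'\}$. Thus $\Lambda(u)\ge0$ is the quoted inequality for $Y_A,\dots,Y_E$, conditioned on $Y_0$.
\end{IEEEproof}

\subsection{From random variables to idempotents}

A \emph{scheme of rate $r$} is a finite family of maps $X_i:\Sigma^r\to\Sigma$, $i\in V$, where $\Sigma=\{0,1\}^t$ for some $t\ge1$. We view the maps as random variables on $\Sigma^r$ with the uniform measure. A \emph{demand} is a pair $(i,F)$ such that $X_i$ is uniform on $\Sigma$ and independent of $(X_l)_{l\in F}$. The scheme \emph{forces} $b$ if $g(V)\ge b$ for every admissible $g$ that satisfies $g(i\mid F)\ge1$ for all demands.

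Taking $m$ independent copies of a scheme replaces $\Sigma$ by $\Sigma^m$. It preserves the rate and all demands, so the new scheme still forces $b$.

\begin{lemma}\label{lem:embed}
There is a constant $n_0$ with the following property. Suppose that a scheme of rate $r$ with $K$ variables forces $b>0$, and that $n=|\Sigma|\ge\max(n_0,K^3)$. Then there is a set $\JJ\subseteq\Z_N$ with
\[
|\JJ|=n^r,\qquad N/\alpha(\G(h))\ge n^{b/3},
\]
where $N$ is a product of $2K+1$ distinct odd primes, each at most $2|\JJ|$.
\end{lemma}

\begin{IEEEproof}
By Chebyshev's estimates, for large $n_0$ we can choose $2K$ distinct odd primes $p_i,p_i'$ ($i\in V$) in $(n^{1/3},n^{1/2}]$. Since $n\ge p_ip_i'$, we can write $n=a_ip_i+a_i'p_i'$ with integers $a_i,a_i'\ge0$. Let $\psi_i:\Sigma\to\Z_{p_i}\times\Z_{p_i'}$ list $a_i$ copies of $\Z_{p_i}\times\{0\}$ and $a_i'$ copies of $\{0\}\times\Z_{p_i'}$. A character that is nontrivial on both factors sums to zero over this list.

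Choose a prime $p_0\in(n^r,2n^r]$ and an injection $\iota:\Sigma^r\to\Z_{p_0}$. Put $N=p_0\prod_ip_ip_i'$. In the coordinates of the Chinese Remainder Theorem, let
\[
\JJ=\big\{\big(\iota(\xi),(\psi_i(X_i(\xi)))_{i\in V}\big):\xi\in\Sigma^r\big\}.
\]

Identify the vertices of $\G(h)$ with the characters of $\Z_N$, and let $P=\lceil n^{1/3}\rceil$. For $x\in\{0,\dots,P-1\}^V$, let $v(x)$ be the character that is trivial on $\Z_{p_0}$ and equals $(y,y')\mapsto\omega_{p_i}^{x_iy}\omega_{p_i'}^{x_iy'}$ on the $i$th pair of factors. These $P^K$ vertices are distinct.

Let $(i,F)$ be a demand, and suppose that $x$ and $x'$ differ at $i$ and agree outside $F\cup\{i\}$. On $\JJ$, the quotient of $v(x)$ and $v(x')$ is a function of $X_i$ with mean zero times a function of $(X_l)_{l\in F}$. By independence its sum is zero. So $v(x)$ and $v(x')$ are adjacent.

Take a largest independent set of $\G(h)$. By averaging, one of its translates contains at least $P^K\alpha/N$ of the vertices $v(x)$. Let $x$ be uniform among the corresponding vectors, and define $g$ as in Lemma \ref{lem:adm}. For each demand $(i,F)$, the coordinates outside $F\cup\{i\}$ determine $x_i$. Thus $g(i\mid F)=1$ by \eqref{eq:increment}. It follows that
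\[
b\le g(V)=K-H(x)\le\log_P(N/\alpha).
\]
\end{IEEEproof}

\section{Schemes with a Large Gap}\label{sec:gap}

The aim of this section is the following proposition.

\begin{proposition}\label{prop:gap}
There is an integer $\rho\ge2$ such that, for every integer $m\ge1$, some scheme of rate $3(m\rho+8)$ forces $\frac12(1-1/\rho)^{-m}$.
\end{proposition}

We first show that an admissible function which respects functional dependence must grow exponentially. We then extract such a function from one that only satisfies the demands.

\subsection{Boolean functions}

The constant $\rho$ comes from a discrete form of Kaced's example, proved in the Appendix.

\begin{lemma}\label{lem:kaced}
There are an integer $\rho\ge2$, maps $Z_A,\dots,Z_E$ on $\{0,1\}^\rho$, and numbers $\lambda(\Ss)\ge0$ with $\Lambda(\lambda)\le-84$, such that each $Z_\Ss=(Z_v)_{v\in\Ss}$ takes at most $2^{\lambda(\Ss)}$ values, and takes each value at most $2^{\rho+1-\lambda(\Ss)}$ times.
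\end{lemma}

Write $e_1,e_2,\dots$ for the coordinate functions on a binary cube. Boolean functions are added modulo $2$. A tuple of them is \emph{uniform} if its joint distribution is uniform, and a single such function is \emph{unbiased}.

\begin{lemma}\label{lem:decay}
Let $w$ be admissible on the set of all Boolean functions on $\{0,1\}^q$, and invariant under all permutations of $\{0,1\}^q$. Suppose that every uniform triple spans each unbiased function of that triple. Put $\sigma_j=w(e_j\mid e_1,\dots,e_{j-1})$. Then
\[
\sigma_{j+\rho}\le(1-1/\rho)\sigma_j\qquad(3\le j\le q-\rho).
\]
\end{lemma}

\begin{IEEEproof}
By invariance, $\sigma_j$ can be computed from any uniform $j$-tuple. By submodularity, it is nonincreasing in $j$. Fix $j$, and write $\sigma=\sigma_j$ and $\sigma'=\sigma_{j+\rho}$. Call the Boolean functions of $e_{j+1},\dots,e_{j+\rho}$ \emph{data}. On sets of data, define the admissible function
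\[
\hat w(S)=w(\{x+e_1:x\in S\}\mid e_1,\dots,e_j).
\]
It has three properties.

(i) \emph{$\hat w(x)\le\sigma$ for each $x$.} This holds because $(e_2,\dots,e_j,x+e_1)$ is uniform.

(ii) \emph{$\hat w(e_{j+1},\dots,e_{j+\rho})\ge\rho\sigma'$.} Indeed, the left side equals $\sigma_{j+1}+\dots+\sigma_{j+\rho}$.

(iii) \emph{Under $\hat w$, a set $S$ spans every Boolean function of its members.} To see this, let $\mathcal C$ be the set spanned under $w$ by $e_1,\dots,e_j$ and the $x+e_1$ with $x\in S$. It contains every unbiased function of a uniform triple from $\mathcal C$.

If $x$ is data and $\{a,a',a''\}=\{1,2,3\}$, then $(x+e_a,\,e_a+e_{a'},\,e_{a''})$ is uniform, and $e_a+e_{a'}\in\mathcal C$. So the condition $x+e_a\in\mathcal C$ does not depend on $a\in\{1,2,3\}$. Call $x$ \emph{good} if it holds. The members of $S$ and the function $0$ are good. If $x$ is good then so is $1+x$, by the triple $(x+e_1,e_2,e_3)$.

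Now let $x$ and $y$ be good. As in Beaver's multiplication protocol \cite{Beaver}, we use the identity
\[
xy=\sum_{f\in\{x+e_1,\,e_1\}}\ \sum_{f'\in\{y+e_2,\,e_2\}}ff'.
\]
Start with $z=e_3$ and add the four products one at a time. At each step $z+e_3$ does not depend on $e_3$. So $(f,f',z)$ is a uniform triple from $\mathcal C$, and $z+ff'$ is an unbiased function of it. We conclude that $xy+e_3\in\mathcal C$. The good functions are therefore closed under negation and products, which proves (iii).

Take the maps of Lemma \ref{lem:kaced} on the data coordinates. Let $u(\Ss)$ be the value of $\hat w$ on the set of all Boolean functions of $Z_\Ss$. By (iii), this equals its value on the union, over $v\in\Ss$, of the sets of Boolean functions of $Z_v$. Hence $\Lambda(u)\ge0$.

At most $\lambda(\Ss)+1$ Boolean functions encode $Z_\Ss$. At most $\rho+2-\lambda(\Ss)$ more then determine all the data coordinates. So (i)--(iii) give
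\[
\rho\sigma'-(\rho+2-\lambda(\Ss))\sigma\ \le\ u(\Ss)\ \le\ (\lambda(\Ss)+1)\sigma.
\]
In particular $|u(\Ss)-\sigma\lambda(\Ss)|\le2\sigma+\rho(\sigma-\sigma')$. Therefore
\[
0\le\Lambda(u)\le-84\sigma+28\big(2\sigma+\rho(\sigma-\sigma')\big),
\]
which is the claim.
\end{IEEEproof}

\subsection{Changing the scale}

Write $\langle x,y,\dots\rangle$ for the partition of a cube into the joint level sets of $x,y,\dots$, and $\langle\,\rangle$ for the trivial partition.

\begin{lemma}\label{lem:scale}
Let $s\ge6$ and $b>0$, and suppose that no scheme of rate $3s$ forces $b$. Then there is an admissible function $\gamma\le b$ on the set of partitions of $\{0,1\}^s$, invariant under all permutations of $\{0,1\}^s$, such that:
\begin{enumerate}
\item[(a)] every partition spans its coarsenings;
\item[(b)] $\gamma(\langle e_s\rangle\mid\langle e_1,\dots,e_{s-1}\rangle)\ge1$;
\item[(c)] $\langle e_1,e_2,e_3\rangle$ and $\langle e_4,e_5,e_6\rangle$ together span $\langle e_1,e_2,e_6\rangle$.
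\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Fix $L\ge1$ and let $t=3^L$. Consider the scheme $V$ of \emph{all} maps $\{0,1\}^{3st}\to\{0,1\}^t$. By hypothesis, some admissible $g\le b$ satisfies its demands. Permutations of $\{0,1\}^{3st}$ preserve the demands, so after averaging we may assume that $g$ is invariant under them.

\emph{Families of partitions.} Let $\KK$ be a nonempty family of partitions of a cube of dimension at most $3st$. Pull it back to $\{0,1\}^{3st}$ along a coordinate projection. Let $G(\KK)$ be the value of $g$ on the set of maps that are constant on the parts of some member of $\KK$. By invariance, the choice and order of the coordinates do not matter.

Write $\KK\preceq\KK'$ if there is a coordinate projection from the cube of $\KK'$ to that of $\KK$ along which each member of $\KK$ pulls back to a coarsening of a member of $\KK'$. Here we again allow the coordinates to be reordered. In that case $G(\KK)\le G(\KK')$.

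Let $\KK\times\KK'$ be the family of product partitions $Q\times Q'$ with $Q\in\KK$ and $Q'\in\KK'$, and let $\KK^a$ be the $a$-fold product. Products respect $\preceq$, and $\KK\preceq\KK\times\KK'$. Let $\KK[n]=\{Q^n:Q\in\KK\}$, in which the \emph{same} partition is used in all $n$ factors. Clearly $\KK[3n]\preceq\KK[n]^3$.

We use three pairs of families on $\{0,1\}^s$:
\begin{align*}
\KK_1&=\{\langle e_1,\dots,e_{s-1}\rangle\}, & \KK_1'&=\KK_1\cup\{\langle e_s\rangle\},\\
\KK_2&=\{\langle\,\rangle\}, & \KK_2'&=\{\langle e_1,\dots,e_s\rangle\},\\
\KK_3&=\{\langle e_1,e_2,e_3\rangle,\langle e_4,e_5,e_6\rangle\}, & \KK_3'&=\KK_3\cup\{\langle e_1,e_2,e_6\rangle\}.
\end{align*}
The key relation is
\begin{equation}\label{eq:key}
\KK_3'[3n]\preceq\KK_3[n]^3.
\end{equation}
On the left, each $e_i$ becomes a block of $3n$ coordinates. Pair the blocks as $(e_1,e_4)$, $(e_2,e_5)$, $(e_3,e_6)$. Every member of the left side reads one block from each pair. The right side consists of exactly the partitions that read one block from each of three such pairs. This proves \eqref{eq:key}.

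\emph{One function for each scale.} For $0\le j\le L$ put $M=3^j$ and $n=t/M$. Let $a_1,a_2,a_3$ be independent and uniform on $\{0,\dots,M-1\}$, and define the random families
\[
\BB_z^j=\KK_z'[n]^{a_z}\times\KK_z[n]^{M-1-a_z}\qquad(z=1,2,3).
\]
For a nonempty family $\KK$ on $\{0,1\}^s$, put
\[
\Gamma_j(\KK)=M\,\E\,G(\KK[n]\times\BB_1^j\times\BB_2^j\times\BB_3^j).
\]
The cube involved has dimension $sn(3M-2)\le3st$. Set
\[
\gamma_j(\KK)=\Gamma_j(\KK)-\Gamma_j(\KK_2),\qquad\gamma_j(\emptyset)=0.
\]
The map $\KK\mapsto\KK[n]\times\BB_1^j\times\BB_2^j\times\BB_3^j$ preserves unions, so $\gamma_j$ is admissible. It satisfies (a) by the definition of $G$. It is invariant because a permutation of $\{0,1\}^s$ acts diagonally on the first $n$ factors.

The sum over $a_z$ telescopes. With $\BB$ the product of the two families $\BB_{z'}^j$, $z'\ne z$, we get
\begin{equation}\label{eq:tele}
\gamma_j(\KK_z')-\gamma_j(\KK_z)=\E\big[G(\KK_z'[n]^M\times\BB)-G(\KK_z[n]^M\times\BB)\big].
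\end{equation}

\emph{Case $z=1$.} Consider the map that reads $e_s$ in each of the first $nM=t$ factors. It is counted in the first term on the right of \eqref{eq:tele}. It is uniform, and the maps counted in the second term do not depend on these $t$ coordinates. This is a demand, so the difference is at least $1$. Thus $\gamma_j$ satisfies (b).

\emph{Case $z=2$.} The right side of \eqref{eq:tele} is at most $b$. By (a), $\gamma_j\le b$.

\emph{Case $z=3$.} Put
\[
\Psi_j=\E\,G(\KK_3[n]^M\times\BB_1^j\times\BB_2^j)\in[0,b].
\]
For $j<L$, couple the scales $j$ and $j+1$ by replacing $a_z$ with $3a_z+\epsilon_z$, where the $\epsilon_z$ are independent and uniform on $\{0,1,2\}$. The new variables have the right distribution. Also $\BB_z^j\preceq\BB_z^{j+1}$, because
\[
3a_z\le3a_z+\epsilon_z\quad\text{and}\quad3(M-1-a_z)\le3M-1-(3a_z+\epsilon_z).
\]
Together with \eqref{eq:key}, this shows that \eqref{eq:tele} is at most $\Psi_{j+1}-\Psi_j$. So for some $j<L$ we have $\gamma_j(\KK_3')-\gamma_j(\KK_3)\le b/L$.

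Choose such a $\gamma_j$ for each $L$. These functions are bounded by $b$ and are defined on one fixed finite set. Any limit point as $L\to\infty$ has all the stated properties.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:gap}]
Let $q=m\rho+3$, $s=q+5$ and $b=\frac12(1-1/\rho)^{-m}$. Suppose that no scheme of rate $3s$ forces $b$, and take $\gamma$ from Lemma \ref{lem:scale}. By invariance and (c), two triples that form a uniform $6$-tuple span the partition given by any three of the six functions.

Call the last five coordinates $c_1,\dots,c_5$. For sets $S$ of Boolean functions of $e_1,\dots,e_q$, define
\[
w(S)=\gamma\big(\{\langle x,c_1,c_2\rangle:x\in S\}\mid\langle c_1,\dots,c_5\rangle\big).
\]
This is admissible and invariant, and $w\le b$.

Let $(x,y,z)$ be uniform, and let $f$ be an unbiased function of it. There are $f',f''$ with $\langle f,f',f''\rangle=\langle x,y,z\rangle$, and $(f,f',f'')$ is then uniform. In each line below, the two partitions on the left span the one on the right:
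\begin{align*}
\langle x,c_1,c_2\rangle,\ \langle c_3,c_4,c_5\rangle&\ \longrightarrow\ \langle x,c_3,c_4\rangle,\\
\langle x,c_3,c_4\rangle,\ \langle y,c_1,c_2\rangle&\ \longrightarrow\ \langle x,y,c_3\rangle,\\
\langle x,y,c_3\rangle,\ \langle z,c_1,c_2\rangle&\ \longrightarrow\ \langle x,y,z\rangle,\\
\langle f,f',f''\rangle,\ \langle c_1,c_2,c_3\rangle&\ \longrightarrow\ \langle f,c_1,c_2\rangle.
\end{align*}
With (a), this gives $w(f\mid x,y,z)=0$. So Lemma \ref{lem:decay} applies to $w$. By (a), (b) and invariance,
\[
\sigma_q\ge\gamma(\langle e_q\rangle\mid\langle e_1,\dots,e_{q-1},c_1,\dots,c_5\rangle)\ge1.
\]
Hence $b\ge\sigma_3\ge(1-1/\rho)^{-m}\sigma_q\ge2b$, a contradiction.
\end{IEEEproof}

\section{Difference Graphs with Large Chromatic Number}\label{sec:large}

The schemes of Proposition \ref{prop:gap} have very many variables, and Lemma \ref{lem:embed} spends two primes on each. We therefore fix one scheme and iterate it. The next lemma is the lexicographic product of \cite{BKL}, carried out on sample spaces.

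\begin{lemma}\label{lem:product}
Suppose that two schemes over $\Sigma$, with $K$ and $K'$ variables and rates $r$ and $r'$, force $b>0$ and $b'>0$. Then some scheme over $\Sigma$, with $KK'$ variables and rate $rr'$, forces $bb'$.
\end{lemma}

\begin{IEEEproof}
Let the schemes be $(X_i)_{i\in V}$ and $(X'_{i'})_{i'\in V'}$. For $\xi_1,\dots,\xi_{r'}\in\Sigma^r$, put
\[
X_{(i,i')}(\xi_1,\dots,\xi_{r'})=X'_{i'}\big(X_i(\xi_1),\dots,X_i(\xi_{r'})\big).
\]
Let $(i,F)$ and $(i',F')$ be demands. The argument of $X'_{i'}$ is then uniform on $\Sigma^{r'}$ and independent of all the variables indexed by $F\times V'$. Hence $\big((i,i'),\,(F\times V')\cup(\{i\}\times F')\big)$ is a demand.

Let $g$ be admissible and satisfy the demands of the new scheme. For each demand $(i,F)$, the function $S\mapsto g(\{i\}\times S\mid F\times V')$ is admissible and satisfies the demands of the second scheme. So $g(\{i\}\times V'\mid F\times V')\ge b'$. Thus $S\mapsto g(S\times V')/b'$ is admissible and satisfies the demands of the first scheme. This gives $g(V\times V')\ge bb'$.
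\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(a)]
By Proposition \ref{prop:gap}, there is a scheme of some rate $r\ge2$ that forces $r^{\beta+1}$. Say it has $K$ variables. After taking independent copies, we may assume that its alphabet has size $n\ge\max(n_0,K^3)$.

Form its $\nu$-fold product by Lemma \ref{lem:product}, and take $\nu$ independent copies of the result. This scheme has $K^\nu$ variables, rate $r^\nu$ and alphabet size $n^\nu$, and it forces $r^{(\beta+1)\nu}$. Lemma \ref{lem:embed} gives a set $\JJ_\nu\subseteq\Z_N$, where $N$ has $2K^\nu+1$ prime factors, with
\begin{equation}\label{eq:final}
\log|\JJ_\nu|=\nu r^\nu\log n,\qquad\log\frac N\alpha\ge\frac\nu3\,r^{(\beta+1)\nu}\log n.
\end{equation}
Given $d$, take the largest $\nu$ with $|\JJ_\nu|\le d$. Then $(\log d)^\beta=O(\nu^\beta r^{\beta\nu})$, with a constant depending only on $\beta$. For large $d$ this is smaller than the lower bound in \eqref{eq:final}.
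\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem \ref{thm:primes}]
With $\beta=1$, \eqref{eq:final} gives $\chi\ge|\JJ_\nu|^{r^\nu/3}$. Hence $\kappa(2K^\nu+1)\ge r^\nu/3$ for all $\nu$. Since $\kappa$ is nondecreasing, any $c<\log r/\log K$ works.
\end{IEEEproof}

\subsection{Large cliques do not help}

Conjecture 1 of \cite{SWO} says that $\mu=|\JJ|$ implies $\chi=|\JJ|$. If the hypothesis is weakened to $\mu\ge|\JJ|^{1-o(1)}$, not even a quasi-polynomial bound follows.

\begin{corollary}
For every $\beta\ge1$ there are sets $\JJ\subseteq\Z_N$, with $N$ square-free and $|\JJ|\to\infty$, such that $\mu(\G(h))\ge|\JJ|^{1-o(1)}$ and $\chi(\G(h))\ge\exp((\log|\JJ|)^\beta)$.
\end{corollary}

\begin{IEEEproof}
Construct $\JJ_\nu\subseteq\Z_N$ as above for the exponent $3\beta$. Choose a prime $p$ with $\log p\sim(\log|\JJ_\nu|)^2$. For large $\nu$ it does not divide $N$, and we take $\JJ=\JJ_\nu\times\Z_p\subseteq\Z_{Np}$. The characters trivial on $\Z_N$ form a clique of size $p=|\JJ|^{1-o(1)}$. Those trivial on $\Z_p$ induce the difference graph of $\JJ_\nu$.
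\end{IEEEproof}

\subsection{Sets of large values}

For a digit set $\JJ$, the method of \cite{BLV,LM} uses a $1$-periodic set $\Gamma\subseteq\mathbb R$ of density greater than $1/|\JJ|$. The differences of $\Gamma$ must avoid those cyclotomic zeros of the mask polynomial whose order is coprime to the base. When the base is a power of $2$, these are the zeros of odd order. \L aba and Marshall construct such a $\Gamma$ when the relevant orders involve at most two primes \cite[Proposition 2.1 and (2.7)]{LM}. In general there is none.

\begin{corollary}\label{cor:slv}
For every $\beta\ge1$ there are arbitrarily large finite sets $\JJ$ of nonnegative integers, with $|\JJ|$ a power of $2$, that have the following property. Let $\Gamma\subseteq\mathbb R$ be measurable and $1$-periodic. Suppose that $\sum_{j\in\JJ}e^{2\pi ij\xi}\ne0$ for every rational $\xi\in\Gamma-\Gamma$ with odd denominator. Then
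\[
|\Gamma\cap[0,1]|\le\exp\big(-(\log|\JJ|)^\beta\big).
\]
\end{corollary}

\begin{IEEEproof}
Take $\JJ_\nu\subseteq\{0,\dots,N-1\}$ with $\nu$ large. Since $N$ is odd, the set $\{m\in\Z_N:\theta+m/N\in\Gamma\}$ is independent in $\G(h)$ for every real $\theta$. Integrating over $\theta$ gives $|\Gamma\cap[0,1]|\le\alpha/N$.
\end{IEEEproof}

This limits the method only. It gives no lower bound for Favard length.

\section{Conclusion and open problems}

The Lov\'asz bound $\vartheta(\G(h)^c)\le|\JJ|$ has a polynomial counterpart for the chromatic number when the number of primes dividing $N$ is bounded. Over all $N$, the worst-case chromatic number grows faster than every quasi-polynomial in $|\JJ|$. It still grows more slowly than in general abelian groups.

The two bounds in Theorem \ref{thm:main} are far apart. We do not know whether $\chi_{\max}(d)\ge\exp(d^c)$ for some $c>0$ and all large $d$. We also do not know the order of growth of $\kappa(k)$, or the value of $\kappa(2)\in[1,2]$.

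Finally, our examples do not bear on Conjecture 1 of \cite{SWO} itself, or on Fuglede's conjecture. They have square-free $N$, where Tan and Zhang \cite{TZ} have proved that a set with an orthogonal sampling set has size dividing $N$. Our sets have even size and $N$ is odd. It would be interesting to know how large $\chi(\G(h))$ can be when $\mu(\G(h))\ge|\JJ|/2$.

\appendices
\section{Proof of Lemma \ref{lem:kaced}}

\begin{IEEEproof}
We use a member of Kaced's family of distributions \cite{Kaced}, with logarithms in base $2$. Let $A,B,E$ be independent bits, with $A$ and $B$ unbiased and $\Pr(E=0)=1/4$. Let $C$ indicate the event $(A,B,E)=(0,1,0)$, and let $D$ indicate the event $(A,B,E)=(1,0,0)$. Writing $H_2$ for binary entropy, direct computation gives
\begin{gather*}
I(A;B\mid DE)=I(A;B\mid CE)=\tfrac3{16}\big(\log3-\tfrac43\big),\\
I(C;D\mid ABE)=I(A;E\mid CD)=I(B;E\mid CD)=0,\\
I(A;B\mid CD)=\tfrac78\big(1-H_2(\tfrac47)\big),\qquad I(A;B\mid CDE)=\tfrac18.
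\end{gather*}
So the entropy function $H$ of these variables has $\Lambda(H)=-0.0177\ldots<0$.

We pass to type classes, as in \cite{CY}. For $\ell$ divisible by $16$, let $\mathcal T$ be the set of sequences of $\ell$ five-tuples whose empirical distribution is exactly this one. Let $\mathcal T_\Ss$ be its projection to the labels in $\Ss$, and put $\lambda(\Ss)=\log|\mathcal T_\Ss|$. By Stirling's formula, $\lambda(\Ss)=\ell H(\Ss)+O(\log\ell)$. Hence $\Lambda(\lambda)\le-84$ for a large $\ell$, which we fix.

Permuting the $\ell$ positions acts transitively on $\mathcal T$. So every fiber of $\mathcal T\to\mathcal T_\Ss$ has size $|\mathcal T|\,2^{-\lambda(\Ss)}$. Put $\rho=\lfloor\log|\mathcal T|\rfloor$, and identify $\{0,1\}^\rho$ with any subset of $\mathcal T$ of size $2^\rho$. The five projections, restricted to this subset, are the required maps.
\end{IEEEproof}

\begin{thebibliography}{99}

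\bibitem{SWO} A. Siripuram, W. Wu, and B. Osgood, ``Discrete sampling: A graph theoretic approach to orthogonal interpolation,'' arXiv:1411.7086.

\bibitem{FR} P. Frankl and V. R\"odl, ``Forbidden intersections,'' \emph{Trans. Amer. Math. Soc.}, vol. 300, pp. 259--286, 1987.

\bibitem{LL} T. Y. Lam and K. H. Leung, ``On vanishing sums of roots of unity,'' \emph{J. Algebra}, vol. 224, pp. 91--109, 2000.

\bibitem{KLMS} G. Kiss, I. \L aba, C. Marshall, and G. Somlai, ``Lower bounds for mask polynomials with many cyclotomic divisors,'' arXiv:2507.11672.

\bibitem{BLV} M. Bond, I. \L aba, and A. Volberg, ``Buffon's needle estimates for rational product Cantor sets,'' arXiv:1109.1031.

\bibitem{LM} I. \L aba and C. Marshall, ``Vanishing sums of roots of unity and the Favard length of self-similar product sets,'' \emph{Discrete Analysis}, article 19, 2022.

\bibitem{MMRV} K. Makarychev, Y. Makarychev, A. Romashchenko, and N. Vereshchagin, ``A new class of non-Shannon-type inequalities for entropies,'' \emph{Commun. Inf. Syst.}, vol. 2, pp. 147--166, 2002.

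\bibitem{Kaced} T. Kaced, ``The entropy region is not closed under duality,'' arXiv:1611.04109.

\bibitem{Csirmaz} L. Csirmaz, ``Secret sharing and duality,'' \emph{J. Math. Cryptol.}, vol. 15, pp. 157--173, 2021.

\bibitem{BKL} A. Blasiak, R. Kleinberg, and E. Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' arXiv:1108.2489.

\bibitem{AHK} R. Aharoni, R. Holzman, and M. Krivelevich, ``On a theorem of Lov\'asz on covers in $r$-partite hypergraphs,'' \emph{Combinatorica}, vol. 16, pp. 149--174, 1996.

\bibitem{Beaver} D. Beaver, ``Efficient multiparty protocols using circuit randomization,'' in \emph{Advances in Cryptology, CRYPTO '91}, pp. 420--432.

\bibitem{TZ} H. Tan and Y. Zhang, ``Fuglede's conjecture for cyclic groups of square-free order,'' arXiv:2610.02218.

\bibitem{CY} T. H. Chan and R. W. Yeung, ``On a relation between information inequalities and group theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, pp. 1992--1995, 2002.

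\end{thebibliography}
\end{document}
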